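# A SHORT CONVERGENCE PROOF, WITH A NECESSARY CORRECTION, FOR AN AFFINE SCALING CONJUGATE GRADIENT PATH ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We reconsider the global convergence theorem of Jia and Zhu for their affine scaling conjugate gradient path algorithm for bound-constrained nonlinear systems. A two-variable example shows that the theorem is false as printed: its proof uses a sign condition at active bounds that the hypotheses do not imply. Assuming only a compact level set and their componentwise bound on the step, we give a short proof that every limit point satisfying this sign condition is stationary. The condition is also necessary at nondegenerate points, so the proof covers every run for which the printed theorem is true. If a feasibility test is added to the path search, the same argument gives the printed conclusion from compactness of the level set alone. In both settings, convergence to an interior point with nonsingular Jacobian is superlinear.

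*Mathematics subject classification:* 90C30, 65K05.

*Key words:* Affine scaling, Conjugate gradient path, Nonmonotone line search, Global convergence.

## 1. Introduction

This paper concerns the system

$$F(x)=0,\qquad x\in\Omega=\{x\mid l\le x\le u\},\tag{1.1}$$

where $l<u$, infinite bounds are allowed, and $F:\mathcal X\to\Re^n$ is continuously differentiable on an open set $\mathcal X\supseteq\Omega$. We write $f=\frac12\|F\|^2$ and $g=\nabla f=F'^TF$, and denote components by superscripts.

Coleman and Li [4] introduced the scaling used below for minimization over a box, and Bellavia, Macconi and Morini [1] applied it to (1.1). Jia and Zhu [7] combined it with a conjugate gradient path (see [3, 10]) and the nonmonotone line search of Grippo, Lampariello and Lucidi [5]. Their main theorem asserts that, under six assumptions and nondegeneracy of the limit points, the scaled gradient has lower limit zero [7, Theorem 3.6] and in fact tends to zero [7, Theorem 4.1].

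These assertions cannot be proved as printed. The iterates may jam against a bound at a nonstationary point, a type of failure known for other interior methods from the work of Wächter and Biegler [11]. The gap lies near the end of the proof of [7, Theorem 3.6]. There the sign condition

$$x^j=l^j\ \Longrightarrow\ g^j(x)>0,\qquad x^j=u^j\ \Longrightarrow\ g^j(x)<0\qquad(1\le j\le n)\tag{1.2}$$

is deduced at a limit point from nondegeneracy and the optimality conditions, although the point is not yet known to be stationary.

We prove both assertions with (1.2) in place of nondegeneracy, keeping only Assumptions 1 and 5 of [7]. Under the hypotheses of [7] this replacement is necessary as well as sufficient. We also show that, with one more feasibility test in the algorithm, both assertions follow from Assumption 1 alone.

The analysis in [7], the only one we know for this algorithm, rests on a five-part induction for the conjugate directions, five further lemmas, a Lipschitz condition on $g$, and the backward induction of [5]. A separate argument then passes from the lower limit to the limit. Our proof has three short lemmas, uses no conjugacy relation or Lipschitz condition in its estimates, and yields both conclusions at once. The simplification comes from two observations:

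- The model is a sum of squares, so a single descent estimate along the path suffices.
- The step bound assumed in [7] makes the step vanish with the scaled gradient, so the nonmonotone rule can be handled by taking limits of one block of consecutive iterates.

The general tools are not new. Olikier and Waldspurger [9, Section 5.2] take limits of such a block for the projected gradient method; for a recent version of the backward induction that this replaces, see [8, Lemma 3.7]. The decrease of the model along the path goes back to Steihaug [10], and examining the last rejected step is the standard argument for the Armijo rule [2].

Section 2 recalls the algorithm. Global convergence is proved in Section 3 and the local rate in Section 4. Section 5 contains the counterexample.

## 2. Algorithm

Following [4], let

$$v^j(x)=\begin{cases}x^j-u^j,& g^j(x)<0,\ u^j<+\infty,\\ x^j-l^j,& g^j(x)\ge0,\ l^j>-\infty,\\ -1,& g^j(x)<0,\ u^j=+\infty,\\ 1,& g^j(x)\ge0,\ l^j=-\infty.\end{cases}$$

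Put $D(x)=\mathrm{diag}\{|v^j(x)|^{-1/2}\}$ and $C(x)=\mathrm{diag}\{c^j(x)\}$, where $c^j=|g^j|$ in the first two cases and $c^j=0$ in the last two. The norm of the scaled gradient is

$$\eta(x)=\|D(x)^{-1}g(x)\|=\Big(\sum_j|v^j(x)|\,g^j(x)^2\Big)^{1/2}.$$

The function $\eta$ is continuous on $\Omega$, because $v^j$ is locally bounded and is continuous wherever $g^j\ne0$. Its zeros are the *stationary points*, that is, the Karush–Kuhn–Tucker points of $f$ on $\Omega$.

A point is *nondegenerate* if $g^j(x)\neq0$ whenever $x^j\in\{l^j,u^j\}$. At a stationary point, nondegeneracy is equivalent to (1.2).

A subscript $k$ denotes evaluation at the iterate $x_k\in\mathrm{int}(\Omega)$. The model is

$$\psi_k(p)=\tfrac12\|F_k+F_k'p\|^2+\tfrac12p^TD_kC_kD_kp=f_k+g_k^Tp+\tfrac12p^TH_kp,$$

where $H_k=F_k'^TF_k'+D_kC_kD_k$. Note that $\psi_k\ge0$ and that $H_k$ is positive semidefinite.

### 2.1. Affine scaling conjugate gradient path

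Let $\eta_k>0$. The conjugate gradient method for $\psi_k$, preconditioned by $D_k^2$, starts from $z_1=0$ and $d_1=w_k:=-D_k^{-2}g_k$. With $r_i=\nabla\psi_k(z_i)$ and $s_i=D_k^{-2}r_i$, it sets

$$\lambda_i=\frac{r_i^Ts_i}{d_i^TH_kd_i},\qquad z_{i+1}=z_i+\lambda_id_i,\qquad d_{i+1}=-s_{i+1}+\frac{s_{i+1}^TH_kd_i}{d_i^TH_kd_i}\,d_i .$$

It stops at the first $q$ for which $r_{q+1}=0$ or $d_{q+1}^TH_kd_{q+1}\le0$; it is classical that $q\le n$ [6]. The path $\Gamma_k(\tau)$, $0\le\tau\le\infty$, starts at $0$, moves with velocity $d_i$ for time $\lambda_i$ for $i=1,\dots,q$, and then stays at $z_{q+1}$. The definition in [7] has a further term along $d_{q+1}$, which vanishes by Lemma 2.1(1).

### 2.2. Properties of the path

Let $\pi_k(\tau)=f_k-\psi_k(\Gamma_k(\tau))$ be the predicted reduction.

**Lemma 2.1.** *Let $\eta_k>0$. Then:*

(1) *$r_{q+1}=d_{q+1}=0$, and hence $H_k\Gamma_k(\infty)=-g_k$.*

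(2) *$\pi_k$ is nondecreasing, and $0\le\pi_k(\tau)\le-g_k^T\Gamma_k(\tau)$.*

(3) *For $0\le\tau\le\lambda_1$ we have $\Gamma_k(\tau)=\tau w_k$ and $\pi_k(\tau)\ge\frac12\tau\eta_k^2$.*

*Proof.* The identity $r_i^Td_i=-r_i^Ts_i$ holds for $i=1$. If it holds for $i$, then $r_{i+1}^Td_i=r_i^Td_i+\lambda_id_i^TH_kd_i=0$, so it holds for $i+1$. Therefore

$$\psi_k(z_i+td_i)=\psi_k(z_i)-t\,r_i^Ts_i+\tfrac12t^2d_i^TH_kd_i.$$

If $r_i\neq0$, then $r_i^Ts_i>0$, and $\psi_k\ge0$ forces $d_i^TH_kd_i>0$. So the method stops only when $r_{q+1}=0$, which gives (1). The displayed parabola decreases on $[0,\lambda_i]$ and $H_k$ is positive semidefinite, which gives (2). For $i=1$ the display reads $\pi_k(\tau)=\tau\eta_k^2(1-\tau/(2\lambda_1))$, which gives (3). □

### 2.3. The nonmonotone interior algorithm

**Algorithm 1** (Jia and Zhu [7], with stopping tolerance zero). Fix $\beta\in(0,\frac12)$, $\omega,\xi\in(0,1)$, an integer $M\ge0$ and $x_0\in\mathrm{int}(\Omega)$. For $k=0,1,\dots$:

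1. If $\eta_k=0$, stop.
2. Let $\tau_k$ be the first of $\tau=\infty,\omega^{-n},\dots,\omega^{-1},1,\omega,\omega^2,\dots$ for which $x_k+\Gamma_k(\tau)\in\mathcal X$ and
$$f_k-f(x_k+\Gamma_k(\tau))\ge\xi\,\pi_k(\tau).\tag{2.1}$$
Put $p_k=\Gamma_k(\tau_k)$ and $\delta_k=-g_k^Tp_k$.
3. Put $R_k=\max\{f_i\mid\max(0,k-M)\le i\le k\}$. Let $\alpha_k$ be the first of $\alpha=1,\omega,\omega^2,\dots$ for which
$$x_k+\alpha p_k\in\mathrm{int}(\Omega)\quad\text{and}\quad f(x_k+\alpha p_k)\le R_k-\beta\alpha\delta_k.\tag{2.2}$$
4. Set $x_{k+1}=x_k+\alpha_kp_k$.

**Algorithm 2** is the same, except that Step 2 also requires $x_k+\Gamma_k(\tau)\in\mathrm{int}(\Omega)$. This test keeps a feasible scaled gradient step available, as is done in the trust region methods [1, 4].

Since $\delta_k\ge0$, we have $f_{k+1}\le R_k$. Hence $R_k$ decreases to a limit $R\ge0$, and the iterates stay in

$$\mathcal L=\{x\in\Omega\mid f(x)\le f(x_0)\}.$$

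## 3. Global Convergence Analysis

A run that stops does so at a stationary point, so the convergence statements concern infinite runs. We use two assumptions.

**Assumption A.** The level set $\mathcal L$ is compact.

**Assumption B.** There is a constant $\kappa$ such that $|p_k^j|\le\kappa|v_k^j||g_k^j|$ for all $k$ and $j$.

The first is Assumption 1 of [7]. The second follows from Assumption 5 of [7], with $\kappa=\sigma/\varpi_l$ in the notation used there.

Under Assumption A, the functions $F'$, $g$, $v$, $C$ and $\eta$ are bounded on $\mathcal L$. Since $w_k^j=-|v_k^j|g_k^j$, there is a constant $\chi>0$ such that

$$\|w_k\|\le\chi\eta_k,\qquad w_k^TH_kw_k=\|F_k'w_k\|^2+\sum_jc_k^j|v_k^j|(g_k^j)^2\le\chi\eta_k^2.\tag{3.1}$$

In particular, $\lambda_1\ge1/\chi$ at every iteration. Moreover, $g$ is uniformly continuous on a compact neighbourhood of $\mathcal L$ in $\mathcal X$, so

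$$f(x_k+s)=f_k+g_k^Ts+o(\|s\|)\quad\text{as }s\to0,\text{ uniformly in }k.\tag{3.2}$$

If Assumption B also holds, then $\|p_k\|\le\kappa\|w_k\|\le\kappa\chi\eta_k$, so $p_k$ and $\delta_k$ are bounded.

**Lemma 3.1.** *Let Assumption A hold for Algorithm 1. For each $\varepsilon>0$ there is $c>0$ such that, whenever $\eta_k\ge\varepsilon$, Step 2 terminates with $\delta_k\ge c$.*

*Proof.* For $0<\tau\le1/\chi$, Lemma 2.1 and (3.2) give

$$\pi_k(\tau)\le\tau\eta_k^2,\qquad f_k-f(x_k+\Gamma_k(\tau))=\tau\eta_k^2+o(\tau),$$

uniformly in $k$. As $\xi<1$, one sufficiently small trial value $\bar\tau\le1/\chi$ passes the test of Step 2 for all $k$ with $\eta_k\ge\varepsilon$. For these $k$ we have $\tau_k\ge\bar\tau$, and so

$$\delta_k\ge\pi_k(\tau_k)\ge\pi_k(\bar\tau)\ge\tfrac12\bar\tau\varepsilon^2.\qquad\square$$

Step 3 terminates as well, by (3.2), because $\delta_k>0$ and $x_k$ is interior.

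**Lemma 3.2.** *Let Assumptions A and B hold for Algorithm 1. Then $\alpha_k\delta_k\to0$.*

*Proof.* Suppose not. By boundedness, there is a subsequence of indices $k$ along which

$$x_{k+i}\to y_i,\qquad\alpha_{k+i}\to\bar\alpha_i,\qquad\delta_{k+i}\to\bar\delta_i\qquad(0\le i\le M+1),$$

with $\bar\alpha_0\bar\delta_0>0$. For each $i\le M$, one of three cases occurs.

(a) If $\bar\alpha_i\bar\delta_i>0$, then (2.2) gives $f(y_{i+1})\le R-\beta\bar\alpha_i\bar\delta_i<R$.

(b) If $\bar\alpha_i=0$, then $y_{i+1}=y_i$, because the $p_k$ are bounded.

(c) If $\bar\delta_i=0$, then $\eta_{k+i}\to0$ by Lemma 3.1. Hence $p_{k+i}\to0$, and again $y_{i+1}=y_i$.

Case (a) applies to $i=0$, and in every case $f(y_i)<R$ implies $f(y_{i+1})<R$. Thus $f(y_1),\dots,f(y_{M+1})$ are all less than $R$. But their maximum is $\lim R_{k+M+1}=R$, a contradiction. □

We can now prove the main result.

**Theorem 3.3.** *Let Assumptions A and B hold for Algorithm 1. Then every limit point of $\{x_k\}$ that satisfies (1.2) is stationary. Consequently:*

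(1) *If some limit point satisfies (1.2), then $\liminf_{k\to\infty}\|D_k^{-1}F_k'^TF_k\|=0$.*

(2) *If every limit point satisfies (1.2), then $\lim_{k\to\infty}\|D_k^{-1}F_k'^TF_k\|=0$.*

*When all limit points are nondegenerate, the converses of (1) and (2) also hold.*

*Proof.* Let $x_k\to x_*$ along a subsequence, where $x_*$ satisfies (1.2), and suppose that $\eta(x_*)>0$. We consider only large $k$ in this subsequence. Lemma 3.1 gives $\delta_k\ge c>0$, so $\alpha_k\to0$ by Lemma 3.2. Hence $\hat\alpha_k=\alpha_k/\omega$ was tried and rejected in Step 3. We show that it nevertheless satisfies both parts of (2.2).

First, by (3.2), the boundedness of $p_k$ and $(1-\beta)\delta_k\ge(1-\beta)c$,

$$f(x_k+\hat\alpha_kp_k)=f_k-\hat\alpha_k\delta_k+o(\hat\alpha_k)\le R_k-\beta\hat\alpha_k\delta_k.$$

Second, $x_k+\hat\alpha_kp_k\to x_*$, so this point strictly satisfies every bound that is inactive at $x_*$. If $x_*^j=l^j$, then (1.2) gives $g_k^j>0$, so $v_k^j=x_k^j-l^j$. Assumption B then yields

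$$|\hat\alpha_kp_k^j|\le\hat\alpha_k\kappa|g_k^j|\,(x_k^j-l^j)<x_k^j-l^j.$$

Active upper bounds are treated in the same way. So the point lies in $\mathrm{int}(\Omega)$, a contradiction. Therefore $\eta(x_*)=0$.

Statements (1) and (2) follow because $\eta$ is continuous on the compact set $\mathcal L$. So do their converses, since a nondegenerate stationary point satisfies (1.2). □

**Remark 3.1.** In [7, Remark 2.1], a step that reaches the boundary at $\alpha_k^*$ may instead be shortened to an interior step $\alpha_k=\theta_k\alpha_k^*$, with $\theta_k\ge\theta_l>0$. The proof covers this variant: at such an iteration take $\hat\alpha_k=\alpha_k^*\le\alpha_k/\theta_l$, which violates (2.2).

For Algorithm 2, the conclusion claimed in [7] holds with no condition on the steps or on the limit points.

**Theorem 3.4.** *Let Assumption A hold for Algorithm 2. Then $\lim_{k\to\infty}\|D_k^{-1}F_k'^TF_k\|=0$.*

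*Proof.* Lemma 3.1 remains valid. Indeed, $x_k+\tau w_k$ is interior as soon as $\tau\max_j|g_k^j|<1$, so it suffices to decrease $\bar\tau$. Assumption B and (1.2) were used in only three places, which we replace as follows.

*Boundedness of $p_k$.* Step 2 gives $x_k+p_k\in\mathrm{int}(\Omega)$ and $f(x_k+p_k)\le f_k$. So both $x_k$ and $x_k+p_k$ lie in $\mathcal L$.

*Case (c) of Lemma 3.2.* If $\bar\delta_i=0$ and $f(y_i)<R$, then for large $k$ in the subsequence

$$f(x_{k+i}+p_{k+i})\le f_{k+i}\le R_{k+i}-\beta\delta_{k+i}.$$

Hence $\alpha_{k+i}=1$ and $f(y_{i+1})\le f(y_i)<R$, which is all that the lemma needs.

*Feasibility in Theorem 3.3.* The point $x_k+\hat\alpha_kp_k$ is interior by convexity.

Thus every limit point is stationary, and $\eta_k\to0$. □

## 4. Properties of the Local Convergence

**Theorem 4.1.** *Let $\{x_k\}$ be generated by Algorithm 1 under Assumptions A and B, or by Algorithm 2 under Assumption A. Suppose that $x_k\to x_*\in\mathrm{int}(\Omega)$ and that $F'(x_*)$ is nonsingular. Then $F(x_*)=0$, we have $\tau_k=\infty$ and $\alpha_k=1$ for large $k$, and*

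$$\|x_{k+1}-x_*\|=o(\|x_k-x_*\|).$$

*Proof.* Condition (1.2) is vacuous at $x_*$. So Theorem 3.3 or 3.4 gives $g(x_*)=0$, and hence $F(x_*)=0$. As $D_k$ is bounded and $C_k\to0$, we have $H_k\to F'(x_*)^TF'(x_*)$, which is nonsingular.

Put $e_k=x_k-x_*$ and $N_k=\Gamma_k(\infty)$. Since $F_k=F_k'e_k+o(\|e_k\|)$, Lemma 2.1(1) gives

$$N_k=-H_k^{-1}F_k'^TF_k=-e_k+o(\|e_k\|).$$

Therefore $x_k+N_k$ is interior for large $k$, and $f(x_k+N_k)=o(\|e_k\|^2)=o(f_k)$. Also, $\psi_k\ge0$ implies

$$-\tfrac12g_k^TN_k=\pi_k(\infty)\le f_k.$$

So $\tau=\infty$ and $\alpha=1$ are accepted as soon as $f(x_k+N_k)\le\min\{1-\xi,\,1-2\beta\}f_k$. From then on, $e_{k+1}=e_k+N_k=o(\|e_k\|)$. □

**Remark 4.1.** This gives [7, Theorem 4.2] when the limit satisfies (1.2). Assumption 7 of [7] involves $D(x_*)$, so it requires $v^j(x_*)\neq0$ for all $j$, which together with (1.2) makes $x_*$ interior. Then $C(x_*)=0$ by Theorem 3.3, and that assumption says that $F'(x_*)$ is nonsingular. Assumption 8 of [7] is not needed.

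## 5. A Counterexample

Write $x=(a,b)$, let $\Omega=\{a\ge0,\ b\ge0\}$ and $\mathcal X=\Re^2$, and take

$$F(a,b)=\big(a+2b-7,\ (a+b-3)(a+b-5)\big),\qquad x_0=(1,2).$$

The only solution in $\Omega$ is $(3,2)$. It is interior, and the Jacobian there is nonsingular.

**Proposition 5.1.** *For this problem and any choice of parameters, Algorithm 1 satisfies all hypotheses of [7, Theorems 3.6 and 4.1], yet $\|D_k^{-1}F_k'^TF_k\|>\sqrt5$ for every $k$.*

*Proof.* Let $x(t)=(t-1,4-t)$, so that $x_0=x(2)$. Suppose that $x_k=x(t_k)$ with $1<t_k\le2$. Then

$$F_k=\begin{pmatrix}-t_k\\0\end{pmatrix},\qquad F_k'=\begin{pmatrix}1&2\\-2&-2\end{pmatrix},\qquad g_k=-t_k\begin{pmatrix}1\\2\end{pmatrix}.$$

Both components of $g_k$ are negative and there are no upper bounds. So $D_k=I$, $C_k=0$ and $\eta_k=\sqrt5\,t_k$.

By Lemma 2.1(1), $\Gamma_k(\infty)$ is the Newton step $t_k(-1,1)$. It leads to the infeasible root $(-1,4)$, so it satisfies (2.1) and is chosen as $p_k$. Hence $x_{k+1}=x(t_{k+1})$ with $t_{k+1}=(1-\alpha_k)t_k$, and strict feasibility forces $t_{k+1}>1$. By induction, $\eta_k>\sqrt5$ for all $k$. This also holds with the step rule of Remark 3.1.

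It remains to check the hypotheses of [7].

- *Assumptions 1–4* require a compact level set, bounds for $g$ and $D^{-1}$ on it, and bounds for $D_k^{-1}F_k'^TF_k'D_k^{-1}$, $C_k$, $p_k$ and $H_k$. The level set is compact because $a+2b$ is bounded on it. The bounds follow from this and the formulas above.
- *Assumption 5* holds with $\sigma=\varpi_k=1$, because $|p_k^j|=t_k\le|v_k^j||g_k^j|$.
- *Assumption 6* requires isolated stationary points and nondegenerate solutions. The zeros of $g$ in $\Omega$ are $(1,3)$ and $(3,2)$, both interior. On each boundary half-axis $f$ is a nonconstant polynomial. So there are finitely many stationary points, and the solution is nondegenerate.
- *Nondegeneracy of limit points* holds because the iterates converge to some $x(t_*)$ with $t_*\ge1$, where neither component of $g$ vanishes. □

By Theorem 3.3, the limit must violate (1.2), so it is $(0,3)$. By Theorem 3.4, Algorithm 2 does not fail in this way.

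The global Lipschitz condition on $g$ that appears in [7, Lemma 3.5] does not rescue the theorem. If the second component of $F$ is replaced by $6-2(a+b)$, then $f$ becomes a strictly convex quadratic, the hypotheses still hold, and the iterates are unchanged.
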